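# Online Task Assignment Is Only as Hard as Its Specialists

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often workers must return before a requester can learn to assign $n$ budgeted tasks to $k$ workers of unknown skill. Existing guarantees for general skills need on the order of $nk$ arrivals. We show that $nk$ can be replaced by $s(n+k)$. Here the *specialist number* $s$ is the size of the largest set of worker-task pairs in which every worker is better at her own task than at each of the others. For arbitrary budgets, we give a polynomial-time algorithm that is $(1-\epsilon)$-competitive once the optimal utility exceeds $s(n+k)$, up to logarithms and a polynomial in $1/\epsilon$. When the budgets sum to the number of arrivals, we prove that $\tilde\Theta(s(n+k)/\epsilon^3)$ arrivals are sufficient, and in the worst case necessary, to lose at most $\epsilon$ per arrival. We also prove a converse for every assumption on skills that survives renaming, removing, and duplicating workers and tasks. Such an assumption permits learning from a bounded number of arrivals per worker and task if and only if it bounds the specialist number at every positive margin.

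## Introduction

Crowdsourcing markets offer a large variety of tasks to workers who rarely stay for long. A requester who wants to give each task to a suitable worker must therefore learn from very few observations per person. In the Mechanical Turk data of Ho and Vaughan (2012), 268 of 612 workers appeared only once, even though bonuses were offered for returning.

Ho and Vaughan formalized this challenge as the *online task assignment problem*. Their Dual Task Assigner is nearly optimal when the number of arrivals $m$ is large compared with $nk$, the number of unknown skill levels. In effect, every worker must try every task. They argued informally that little can be done when workers return less often. For the worst skill matrices this is true, and it appears to rule out learning in markets with many kinds of tasks.

Their experiments suggest a finer question. In their "different skills" scenario, each worker is trained for one kind of task. In their "expertise level" scenario, tasks range from easy to hard, and experts must be saved for the hard ones. The two scenarios have the same number of parameters, but they scale very differently. The first becomes an identity matrix, in which nothing useful is learned about a worker until her one task is found. The second becomes a triangular matrix. Its optimal assignment is still unique, but little is lost if nearly every worker receives a task somewhat below her level, and such tasks are plentiful. Which markets behave like the second example?

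We show that the first scenario is the *only* obstruction. The specialist number $s$ measures the largest "different skills" market hidden inside a given market. We prove three kinds of results about it.

- **A competitive ratio.** For arbitrary budgets and arrival counts, a polynomial-time algorithm is $(1-\epsilon)$-competitive whenever the optimal utility is at least $s(n+k)\,\mathrm{poly}(\log m,1/\epsilon)$ (Theorem 2).
- **The optimal rate.** When the budgets sum to $m$, a loss of $\epsilon$ per arrival is achievable from $O(s(n+k)\log^2(1/\epsilon)/\epsilon^3)$ arrivals. This is optimal up to the logarithmic factor (Theorems 1 and 3).
- **A characterization.** A skill model can be learned from a bounded number of arrivals per worker and task exactly when its specialist numbers are finite (Theorem 4).

Our algorithms are told neither $s$ nor the structure that makes it small, and they never estimate the whole skill matrix. They offer each worker a short random menu of tasks and use prices to respect the budgets.

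### Related Work

Like the Dual Task Assigner, our algorithms build on primal-dual methods for random arrivals (Devanur and Hayes 2009). With i.i.d. arrivals, task assignment is a contextual bandit problem with knapsacks (Badanidiyuru, Langford, and Slivkins 2014). General regret bounds for that problem contain the factor $\sqrt{nkm}$ and so require $m\gg nk$.

Better bounds are known under particular assumptions. Johari, Kamble, and Kanoria (2021) assume finitely many worker types with known payoffs. Lee et al. (2023) consider $s$ unknown types and no budgets, a setting in which Lu and Zhang (2026) obtain the optimal regret $\tilde O(\sqrt{s(n+k)m})$. Tang, Chen, and Xu (2026) study matching with low-rank rewards. Each of these assumptions bounds the specialist number, and the specialized methods can give better rates than ours where they apply. However, their bounds are not linear in $n+k$ even for the triangular matrix, which has full rank and no two similar workers. Monotone matrices can be estimated in average squared error (Mao, Pananjady, and Wainwright 2020). Average error alone does not control an assignment, which may use a vanishing fraction of the entries.

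The closest characterization is that of Hanneke and Wang (2024). They show that a class of single-agent bandits is learnable exactly when some fixed distribution over arms always finds a good arm with probability bounded away from zero. In our problem, workers compete for tasks, the good tasks depend on unknown prices, and the condition is a forbidden submatrix. The counting argument in Theorem 4 adapts their idea of enumerating binary feedback.

We borrow several other tools. The last step of Lemma 1 is a weak form of the theorem of Gallai and Milgram (1960). The observation that matchings which are hard to find by sampling are nearly induced appears in work on dynamic matching (Behnezhad and Ghafari 2024). Optimism is combined with online price updates by Agrawal and Devanur (2014). Sampling constraints and doubling the weights of violators goes back to Clarkson (1995) and is applied to matching by Assadi (2024). Those reweighting methods inspect every constraint, which we cannot afford, so we reweight workers and tasks instead.

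## The Online Task Assignment Problem

We use the model of Ho and Vaughan (2012). Task $i$ has an integer budget $b_i\ge1$, and worker $j$ arrives $m_j\ge1$ times. The $m=\sum_jm_j$ arrivals occur in uniformly random order, and $j(t)$ is the worker who arrives at time $t$. Each arrival is assigned immediately. Assigning $j$ to $i$ yields an observed, independent benefit in $[0,1]$, drawn from a distribution that depends only on the pair and has mean $u_{i,j}$. Assignments beyond a task's budget yield nothing. The requester knows $m$ and the budgets, but not $k$, the counts $m_j$, or the matrix $U=(u_{i,j})$.

The market is *balanced* if $m=\sum_ib_i$, which is the case Ho and Vaughan regard as typical. If $m>\sum_ib_i$, we allow the requester to turn workers away. Our lower bounds hold even if this is always allowed.

An *assignment* is a nonnegative matrix $y$ with $\sum_jy_{i,j}\le b_i$ and $\sum_iy_{i,j}\le m_j$. Its value is $V(y)=\sum_{i,j}u_{i,j}y_{i,j}$, and $V_{opt}$ is the largest value. An algorithm's *regret* is $V_{opt}$ minus its expected utility. It is *$\alpha$-competitive* if its expected utility is at least $\alpha V_{opt}$.

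**Definition 1.** *Pairs $(i_1,j_1),\dots,(i_t,j_t)$ form a* specialist family with margin $\sigma\ge0$ *if*
$$u_{i_{a'},j_a}<u_{i_a,j_a}-\sigma\qquad\text{for all }a\ne a'.$$
*The* specialist number $s_\sigma(U)$ *is the largest size of such a family. The relative version $s^*_\sigma(U)$ uses $(1-\sigma)u_{i_a,j_a}$ on the right-hand side. For an assignment $y$, we define $s_\sigma(y)$ and $s^*_\sigma(y)$ by allowing only pairs with $y_{i,j}>0$.*

A family has distinct tasks and distinct workers, so $s_\sigma\le s^*_\sigma\le s_0\le\min\{n,k\}$. The specialist number is often much smaller.

- *Difficulty ladders.* Suppose the tasks fall into $s$ categories, and within each category all workers weakly agree on the order of difficulty. Then $s_0\le s$, since a family contains at most one task per category. The categories, the orders, and each worker's profile may be unknown and otherwise arbitrary.
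- *Ranked workers.* Suppose that of any two workers, one is at least as good on every task. Then $s_\sigma\le1+1/\sigma$, since own-task skills in a family increase by more than $\sigma$ along the ranking.
- *Types and latent features.* Suppose the workers form $K$ groups, within which skills differ by at most $\sigma$ on every task. Then $s_\sigma\le K$, since two family members in one group would each have the larger own-task skill. For matrices of rank $\rho$, the usual volume bound gives $K\le(1+4/\sigma)^\rho$.

## Random Menus and the Algorithms

We first explain why a few random pairs can support a nearly optimal offline assignment. We then turn to balanced online markets, and finally to arbitrary budgets.

### Exchanges in the Offline Problem

Take a good matching of workers to tasks. Draw an arc from pair $a$ to pair $a'$ if the worker of $a$ would do the task of $a'$ almost as well as her own. A set of pairs with no arcs is a specialist family. A set of arcs with distinct tails and distinct heads is a new matching, in which each participating worker loses little. The following lemma shows that such an exchange can involve almost everybody, even if most arcs are unavailable. All proofs are in the appendix.

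**Lemma 1.** *Consider a loopless directed graph on at most $K$ nodes in which every set of $s+1$ nodes contains an arc. Keep each arc independently with probability $p$, and let $d\ge2s$ be an integer. Except with probability*
$$(3K/d)^d\exp\big(-pd^2/(4s)\big),$$
*every node set $F$ contains at least $|F|-d$ kept arcs with distinct tails and distinct heads.*

### Balanced Markets and the Random Menu Assigner

Write $\nu_i=b_i/m$, $\mu_j=m_j/m$, and $\ell=\ln(1/\epsilon)$. The Random Menu Assigner (RMA) samples a set $E$ of pairs and learns only about those pairs. It gives longer menus to frequent workers and offers large tasks more often.

**Algorithm 1: Random Menu Assigner ($\epsilon$)**

1. Assign the first $h=\lceil\epsilon m\rceil$ arrivals arbitrarily. Let $\hat\mu_j$ be worker $j$'s share of them, and let $N$ be $n$ plus the number of distinct workers seen.
2. Make $\lceil N\nu_i\rceil$ copies of task $i$ and $\lceil N\hat\mu_j\rceil$ copies of worker $j$. Select each task-worker pair of copies independently with probability $p=\min\{1,\epsilon^2m/(\ell N^2)\}$. Put $(i,j)$ in $E$ if some pair of their copies is selected.
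3. Set every price $x_i$ to zero. For $(i,j)\in E$, maintain the index $\bar u_{i,j}=\min\{1,(S+1/\epsilon)/\tau\}$, where $\tau$ and $S$ are the number and sum of the benefits recorded for that pair. The index is $1$ when $\tau=0$. Pairs outside $E$ always have index $0$.
4. For $t=h+1,\dots,m$:
   - Assign $j(t)$ to a task $i(t)$ that maximizes $\bar u_{i,j(t)}-x_i$ over all tasks.
   - If that task had budget left, record the benefit.
   - For every $i$, set $x_i\leftarrow x_i+(\mathbf 1[i=i(t)]-\nu_i)/\sqrt{b_i}$.

### Arbitrary Budgets and the Doubling Menu Assigner

In general, budgets do not reveal which tasks matter. Most workers might belong on a handful of tasks hidden among many others with equally large budgets. The Doubling Menu Assigner (DMA) finds such tasks, and likewise such workers, by sampling them more often whenever a random check shows that they are underpriced.

We call both tasks and workers *vertices*. Each vertex $v$ will receive a capacity $c_v$. Fix a large absolute constant $C_0$, and then a sufficiently large constant $C_1$. Set
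$$L=\lceil\log_2(2m)\rceil,\qquad R=\lceil L/\epsilon\rceil,\qquad\Lambda=C_1L^6/\epsilon^5.$$
A *scale* is a pair $\theta=(q,\beta)$ of integer powers of two with $1\le q\le m$, $\beta\le1$, and $q\beta\ge\Lambda$. It stands for pairs of skill about $\beta$ that should be used about $q$ times. There are at most $L^2$ scales.

A *probe* at $(v,\theta)$ is defined when $c_v\ge q$. It includes each vertex on the opposite side with capacity at least $q$, independently with probability
$$p_\theta=\min\{1,\;q\beta/(\Lambda N)\}.$$
Each included vertex is paired with $v$ for $\lceil C_0L/(\epsilon^2\beta)\rceil$ fresh trials. If their mean is $\hat u$, the probe stores a *record* $\underline u$ for the pair, equal to $\max\{0,(1-\epsilon)\hat u-\epsilon\beta\}$ rounded down to a multiple of $1/m$. A probe *violates* prices $x$ if it has a record for some pair $(i,j)$ with $\underline u>x_i+x_j$.

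**Algorithm 2: Doubling Menu Assigner ($\epsilon$)**

1. Observe the first $\lfloor\epsilon m\rfloor$ arrivals. Let $\hat m_j$ be $m$ times worker $j$'s share of them. The $N$ vertices are the tasks and the workers seen. Set $c_i=\lfloor(1-5\epsilon)b_i\rfloor$, $c_j=\lfloor(1-5\epsilon)\hat m_j\rfloor$, and all weights $w_{v,\theta}=1$.
2. Repeat for $R$ rounds, each lasting $\lfloor\epsilon m/R\rfloor$ arrivals:
   - At each $(v,\theta)$, draw $w_{v,\theta}$ *main* probes and one *check* probe. Carry out their trials as the workers arrive.
   - Find prices $x\ge0$ that minimize $\sum_vc_vx_v$ and are violated by none of this round's main probes. Also solve the primal program. This gives a *plan*, an integral assignment within the capacities whose recorded value is $\sum_vc_vx_v$.
   - Double $w_{v,\theta}$ if its check probe violates $x$ and $w_{v,\theta}<\min\{N,c_v/q\}$.
3. Use the remaining arrivals to carry out the plan of highest recorded value.

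By total unimodularity, the prices can be chosen in $\{0,1/m,\dots,1\}^N$ as a function of the main probes. Arrivals that are not needed use spare budget, as specified in the proof of Theorem 2. If a round cannot be completed, DMA continues arbitrarily. Both algorithms run in polynomial time.

## Competitive Analysis

Our guarantees hold against any assignment $y$ and depend only on the specialists that $y$ uses. We begin with RMA. Throughout its analysis, the market is balanced, $\epsilon\le1/4$, and $s\ge1$ is an integer with
$$m\ \ge\ \frac{16\,s\,(n+k)\ln^2(1/\epsilon)}{\epsilon^3}.\tag{1}$$
We first show that the menus contain a good solution, and then that RMA learns it.

**Lemma 2.** *Let $y$ be an assignment with $s_\epsilon(y)\le s$. There is a nonnegative matrix $g$, determined by the first $h$ arrivals and the selected pairs, that is supported on $E$ and satisfies $\sum_jg_{i,j}\le\nu_i$, $\sum_ig_{i,j}\le\mu_j$, and*
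$$\mathbb E\,V(g)\ge V(y)/m-7\epsilon.$$

**Lemma 3.** *For such a matrix $g$, the expected utility of RMA is at least*
$$m\,\mathbb E\,V(g)-2h-3\epsilon m-\frac{4\ell\,\mathbb E|E|}{\epsilon}-6\sqrt{(n+k)m}.$$

**Theorem 1.** *In a balanced market satisfying Equation 1 with $\epsilon\le1/4$, the expected utility of RMA is at least $V(y)-30\epsilon m$ for every assignment $y$ with $s_\epsilon(y)\le s$. In particular, its regret is at most $30\epsilon m$ if $s_\epsilon(U)\le s$.*

Equation 1 contains no logarithm of $n$ or $k$. If $k\ge n$, it asks for an average number of visits per worker that depends only on $s$ and $\epsilon$. This number can be far smaller than the number of tasks.

We now turn to DMA. Its *ideal run* is the process in which every requested trial is supplied. The next two lemmas hold conditionally on step 1, assuming $\epsilon\le1/20$ and $m\ge(n+k)\Lambda$.

**Lemma 4.** *With probability $1-O(m^{-2})$, every vertex $v$ takes part in at most $\epsilon c_v/(4R)$ trials in each round of the ideal run.*

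**Lemma 5.** *Let $s\ge1$, and let $f$ be an assignment within the capacities with $s^*_\epsilon(f)\le s$. The best plan in the ideal run has expected recorded value at least $(1-11\epsilon)V(f)-O(sN\Lambda L^3)$.*

**Theorem 2.** *Let $\epsilon\le1/20$ and $s\ge1$. In any market, and for every assignment $y$ with $s^*_\epsilon(y)\le s$, the expected utility of DMA is at least*
$$(1-18\epsilon)V(y)-O\!\left(\frac{s(n+k)\log^9(2m)}{\epsilon^5}\right).$$
*In particular, DMA is $(1-O(\epsilon))$-competitive whenever $V_{opt}\ge s^*_\epsilon(U)\,(n+k)\log^9(2m)/\epsilon^6$.*

The theorem needs no lower bound on any individual budget, arrival count, or skill level. A few unusual workers cost only their own contribution, since they can be removed from $y$. The theorem also says something about completely arbitrary matrices, because every assignment that uses only $s$ tasks has $s^*_\epsilon(y)\le s$.

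## Lower Bounds and the Characterization

We first show that the rate in Theorem 1 is the right one, even for difficulty ladders.

**Theorem 3.** *Let $s\ge1$, $q\ge4$, and $1\le r\le sq^3/25$ be integers. Let $n=sq$, let $k$ be a multiple of $n$, and set $m_j=r$ and $b_i=kr/n$. For every algorithm, there is a matrix with $s_0(U)\le s$ on which its regret is at least $m/(10q)$.*

Taking $q$ of order $1/\epsilon$ shows that $\Omega(s(n+k)/\epsilon^3)$ arrivals can be necessary. The matrices in the proof have $V_{opt}\ge m/4$, so the factor $s(n+k)$ in Theorem 2 is also optimal.

This leaves the possibility that some other structural assumption makes learning fast despite many specialists. We now rule it out. A *skill model* is a set $\mathcal C$ of matrices closed under permuting, deleting, and duplicating rows and columns. Each example following Definition 1 is a skill model. Let $s_\sigma(\mathcal C)=\sup_{U\in\mathcal C}s_\sigma(U)$.

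Define the *workload* $r_{\mathcal C}(\epsilon)$ to be the infimum of all $r$ for which some algorithm has regret at most $\epsilon m$ in every balanced market with $U\in\mathcal C$ and $m\ge r(n+k)$. The algorithm may be designed for $\mathcal C$ and may use unlimited computation.

**Theorem 4.** *For a skill model $\mathcal C$, the workload $r_{\mathcal C}(\epsilon)$ is finite for every $\epsilon>0$ if and only if $s_\sigma(\mathcal C)$ is finite for every $\sigma>0$. More precisely, for $\epsilon\le1/4$,*
$$r_{\mathcal C}(30\epsilon)\le\frac{16\,s_\epsilon(\mathcal C)\ln^2(1/\epsilon)}{\epsilon^3},\qquad r_{\mathcal C}(\epsilon/5)\ge\tfrac12\log_8s_\epsilon(\mathcal C)-1.$$
*If all skills in $\mathcal C$ are $0$ or $1$, then also $r_{\mathcal C}(1/4)\ge\frac12\lfloor s_0(\mathcal C)/4\rfloor$.*

Thus RMA is universal: whenever any algorithm can learn a model with bounded workload, RMA can do so without knowing the model. For skills in $\{0,1\}$, the specialist number is the size of the largest induced matching, and the workload grows linearly in it at each fixed accuracy $\epsilon\le1/4$.

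## Conclusion

We showed that the specialist number determines when unknown skills can be learned from short visits. It replaces $nk$ by $s(n+k)$ in the competitive guarantee, it gives the optimal rate in balanced markets, and it characterizes the skill models that have bounded workload.

Two quantitative gaps remain. We have no matching lower bound for the power of $1/\epsilon$ in Theorem 2. For an individual real-valued model, Theorem 4 places the workload only between a logarithmic and a linear function of the specialist number. Our results are theoretical, and an empirical study of random menus is left for future work.

## Appendix

We will use the following fact about random order. Let $\tilde\mu$ be the vector of worker shares in any fixed set of $w$ positions. Each $\tilde\mu_j$ has mean $\mu_j$ and variance at most $\mu_j/w$, so
$$\mathbb E\|\tilde\mu-\mu\|_1\le\sum_j\sqrt{\mu_j/w}\le\sqrt{k/w}.\tag{2}$$

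### Proof of Lemma 1

By Turán's theorem, a graph with $d$ nodes and $z$ edges has an independent set of size at least $d^2/(d+2z)$. Hence every set of $d$ nodes contains at least $(d^2/s-d)/2\ge d^2/(4s)$ arcs. There are at most $(3K/d)^d$ such sets. Except with the stated probability, each of them contains a kept arc.

Assume this event and fix $F$. View the kept arcs inside $F$ as a bipartite graph between a tail copy and a head copy of $F$. Given a vertex cover, the nodes with neither copy in the cover contain no kept arc, so there are fewer than $d$ of them. Every cover therefore has size at least $|F|-d$. König's theorem gives a matching of at least that size. ∎

### Proof of Lemma 2

Let $f_{i,j}=(y_{i,j}/m)\min\{1,\hat\mu_j/\mu_j\}$. Its sum at task $i$ is at most $\nu_i$, and its sum at worker $j$ is at most $\min\{\mu_j,\hat\mu_j\}$. By Equations 1 and 2,
$$\mathbb E\,V(f)\ge V(y)/m-\mathbb E\|\hat\mu-\mu\|_1\ge V(y)/m-\epsilon.$$
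Condition on the first $h$ arrivals. If $p=1$, take $g=f$. Otherwise Equation 1 gives $pN\ge16s\ell/\epsilon$, and so $\epsilon N\ge2s$.

There are at most $2N$ copies on each side. Spread $Nf_{i,j}$ evenly over the pairs of copies of $i$ and $j$. Every copy receives total weight at most $1$. By integrality of the bipartite matching polytope, the result is a convex combination $\sum_M\lambda_M\mathbf 1_M$ of matchings between copies. These matchings use only pairs in the support of $y$.

Fix $M$. For distinct edges $a,a'$ of $M$, draw the arc $a\to a'$ if $u_{i_{a'},j_a}\ge u_{i_a,j_a}-\epsilon$. Since $s_\epsilon(y)\le s$, every set of $s+1$ edges contains an arc. Keep the arc if RMA selects the task copy of $a'$ together with the worker copy of $a$. Different arcs correspond to different pairs of copies, so arcs are kept independently with probability $p$.

Apply Lemma 1 with $K=2N$ and $d=\lceil\epsilon N\rceil\le2\epsilon N$. Since $pd/(4s)\ge4\ell$, the failure probability is at most $(6\epsilon^3)^d\le\epsilon$. On success, the arcs give a matching $M'$ of selected pairs. It uses only copies matched by $M$, and
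$$V(M')\ge V(M)-d-\epsilon|M|.$$
On failure, let $M'$ be empty. As $|M|\le2N$, we have $\mathbb E\,V(M')\ge V(M)-6\epsilon N$.

Obtain $g$ from $N^{-1}\sum_M\lambda_M\mathbf 1_{M'}$ by merging copies. It is supported on $E$, its row and column sums are at most those of $f$, and its conditional expected value is at least $V(f)-6\epsilon$. ∎

### Proof of Lemma 3

We bound the errors of the indices, then the effect of the prices, and finally the utility of each step.

**Bounding the index errors.** For each pair $e$, draw in advance an infinite sequence of benefits to be recorded in step 4. Let $S_\tau$ be the sum of the first $\tau$, and let $\bar u_e(\tau)$ be the resulting index if $e\in E$. Define
$$\xi_e=\sup_{\tau\ge0}\,(u_e-\bar u_e(\tau))^+,\qquad\zeta_e=\sum_{\tau\ge0}(\bar u_e(\tau)-u_e-2\epsilon)^+.$$
These variables are independent of $E$ and $g$.

For $a>0$, Hoeffding's lemma shows that $\exp(8a(\tau u_e-S_\tau)-8a^2\tau)$ is a supermartingale. If $\xi_e>a$, then $\tau u_e-S_\tau>a\tau+1/\epsilon$ for some $\tau$, and the supermartingale exceeds $\exp(8a/\epsilon)$. Ville's inequality gives $\Pr(\xi_e>a)\le\exp(-8a/\epsilon)$. Hence $\mathbb E\xi_e\le\epsilon/8$.

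For $\tau\ge1$, the corresponding term of $\zeta_e$ is at most $(1/(\epsilon\tau)-\epsilon)^++(S_\tau/\tau-u_e-\epsilon)^+$. The first part vanishes for $\tau\ge\epsilon^{-2}$. By Hoeffding's inequality,
$$\mathbb E\zeta_e\le1+\frac{1+2\ell}{\epsilon}+\int_\epsilon^\infty\sum_{\tau\ge1}\exp(-2\tau a^2)\,da\le1+\frac{1+2\ell}{\epsilon}+\frac1{2\epsilon}\le\frac{4\ell}{\epsilon}.$$

**Bounding the prices.** Since the market is balanced, $\sum_i\sqrt{b_i}\,x_i$ remains zero. Some price is therefore nonpositive, and so the chosen task always has price at most $1$. It follows that $x_i\le1+1/\sqrt{b_i}$ throughout. The number $A_i$ of times step 4 chooses $i$ thus satisfies $A_i\le b_i+2\sqrt{b_i}\le3b_i$. Allowing for the budget spent in step 1, at most $h+2\sqrt{nm}$ assignments in step 4 exceed a budget.

Write $\delta_i=\mathbf 1[i=i(t)]-\nu_i$, and let $x(t)$ be the prices before the update at time $t$. The nonnegative potential $\frac12\sum_i\sqrt{b_i}\,x_i^2$ starts at zero and changes by $\sum_ix_i(t)\delta_i+\frac12\sum_i\delta_i^2/\sqrt{b_i}$. Since $\delta_i^2\le\mathbf 1[i=i(t)]+\nu_i$,
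$$\sum_{t>h}\Big(x_{i(t)}(t)-\sum_i\nu_ix_i(t)\Big)\ge-\sum_i\frac{A_i+b_i}{2\sqrt{b_i}}\ge-2\sqrt{nm}.\tag{3}$$

**Bounding each step.** Complete $g$ to a matrix $\bar g\ge g$ with marginals exactly $\nu$ and $\mu$. Condition on the menus, the benefit sequences, and the arrivals before time $t$. The law of $j(t)$ is then the vector $\mu^t$ of shares among the last $m-t+1$ arrivals. The numbers $z_j=\max_i(\bar u_{i,j}-x_i(t))$ lie in an interval of length one, so
$$\begin{aligned}\sum_j\mu^t_jz_j&\ge\sum_{i,j}\bar g_{i,j}(\bar u_{i,j}-x_i(t))-\|\mu^t-\mu\|_1\\&\ge V(g)-\sum_eg_e\xi_e-\sum_i\nu_ix_i(t)-\|\mu^t-\mu\|_1.\end{aligned}$$
The index of the chosen pair is $z_{j(t)}+x_{i(t)}(t)$. Summing over $t$ and using Equations 2 and 3, the expected total of the chosen indices is at least
$$m\,\mathbb E\,V(g)-h-\epsilon m/8-2\sqrt{km}-2\sqrt{nm}.$$
Discarding the assignments that exceed a budget costs at most $h+2\sqrt{nm}$. On the remaining steps, the indices exceed the true skills by at most $2\epsilon m+\sum_{e\in E}\zeta_e$ in total. Taking expectations proves the lemma. ∎

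### Proof of Theorem 1

We have $\mathbb E|E|\le4N^2p\le4\epsilon^2m/\ell$. Equation 1 gives $2h\le3\epsilon m$ and $\sqrt{(n+k)m}\le\epsilon m/8$. By Lemmas 2 and 3, the loss relative to $V(y)$ is at most $(7+3+3+16+1)\epsilon m$. ∎

### Proof of Lemma 4

In this proof and the next two, "with high probability" means with failure probability at most $m^{-10}$. Since $N,R,L^2\le m$, we use the phrase for $O(m^5)$ events in total. The implicit constants in this proof depend on $C_0$ but not on $C_1$.

**Bounding the weights.** Condition on the history before a round. Let $\phi_{v,\theta}(x)$ be the probability that a probe at $(v,\theta)$ violates $x$. A fixed $x$ survives all main probes with probability at most $\exp(-\sum_{v,\theta}w_{v,\theta}\phi_{v,\theta}(x))$. There are at most $(m+1)^N\le\exp(NL)$ candidate price vectors. With high probability, the computed prices therefore satisfy
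$$\sum_{v,\theta}w_{v,\theta}\phi_{v,\theta}(x)\le C_0NL.$$
Given such prices, the increase in total weight is a sum of independent variables in $[0,N]$ with total mean at most $C_0NL$. By a Chernoff bound, it is at most $2C_0NL$ with high probability. Thus, in every round, each scale has $O(RNL)$ probes.

**Bounding the trials.** Fix a round, a scale $\theta=(q,\beta)$, and a vertex $v$ with $c_v\ge q$. The doubling rule ensures $w_{v,\theta}+1\le3c_v/q$. The number of records at this scale that involve $v$ is a sum of independent indicators, with mean at most
$$p_\theta\big(3Nc_v/q+O(RNL)\big)=O(RL\,c_v\beta/\Lambda).$$
Since $c_v\beta\ge\Lambda$, a bound of the same order holds with high probability. Each record takes $O(L/(\epsilon^2\beta))$ trials. Summing over scales, $v$ takes part in $O(RL^4c_v/(\epsilon^2\Lambda))$ trials. As $R\le2L/\epsilon$, this is at most $\epsilon c_v/(4R)$ when $C_1$ is large enough. ∎

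### Proof of Lemma 5

We show that the prices in a round pay for nearly all of $f$, apart from a loss that can be charged to doubled weights.

**Accuracy of records.** A record at scale $(q,\beta)$ for a pair of skill $u$ satisfies $|\hat u-u|\le\epsilon\max\{u,\beta\}$ with high probability. Since $1/m\le\beta/\Lambda$, this gives
$$\underline u\le u,\qquad\text{and}\qquad\underline u\ge(1-6\epsilon)u\ \text{ whenever }u\ge\beta/2.\tag{4}$$

**Grouping the edges.** Replace $f$ by an optimal extreme point among the assignments within the capacities that vanish outside its support. Then $f$ is integral and its support is a forest. Root each tree. Call the parent endpoint of an edge its *hub* and the other endpoint its *child*. Different edges have different children.

Give edge $e$ the scale $(q,\beta)$ with $q\le f_e<2q$ and $\beta\le u_e<2\beta$. Edges with no such scale have total value at most $4\Lambda N$, and we discard them. Group the others by scale and by the side on which the hub lies. There are at most $2L^2$ groups.

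**Witness probes.** Condition on the history before a round. We attach a *witness* probe at $(v,\theta)$ to each edge with hub $v$ and scale $\theta$. There are at most $\min\{N,c_v/q\}$ such edges. If $w_{v,\theta}\ge\min\{N,c_v/q\}$, use distinct main probes as their witnesses. Otherwise use fresh independent probes that exist only in the analysis.

All witnesses are independent. Let $B_e$ indicate that the witness of $e$ violates this round's prices $x$. Then
$$\mathbb EB_e=\Pr(w_{v,\theta}\text{ doubles in this round}).\tag{5}$$
In the first case, both sides are zero. In the second, the witness and the check probe have the same law and are both independent of $x$.

**Exchanges within a group.** Fix a group $G$ of scale $\theta=(q,\beta)$, and suppose first that $p_\theta<1$. For distinct $a,a'\in G$, draw the arc $a\to a'$ if $u_{i_{a'},j_a}\ge(1-\epsilon)u_a$. Every set of $s+1$ edges contains an arc.

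The pair $(i_{a'},j_a)$ consists of the hub of one of these two edges and the child of the other. Keep the arc if the witness of the former includes the child of the latter. Children are distinct and have capacity at least $q$, so arcs are kept independently with probability $p_\theta$. The conclusion of Lemma 1 holds with high probability for $d=\lceil C_0sL/p_\theta\rceil$.

If $p_\theta=1$, every witness includes its own edge. We then use the loops $a\to a$ and obtain the same conclusion with $d=0$. In both cases, $q\beta d=O(sN\Lambda L)$.

Assume this conclusion and Equation 4, and let $Z=\sum_{e\in G}B_e$. Any $F\subseteq G$ contains at least $|F|-d$ kept arcs with distinct tails and distinct heads. All hubs of $G$ lie on one side, so these arcs use distinct witnesses. All but $Z$ of them therefore satisfy
$$x_{i_{a'}}+x_{j_a}\ge(1-6\epsilon)u_{i_{a'},j_a}\ge(1-7\epsilon)u_a.$$
Since prices are nonnegative and $u_e<2\beta$,
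$$\sum_{e\in F}(x_{i_e}+x_{j_e})\ge(1-7\epsilon)\sum_{e\in F}u_e-2\beta(d+Z).$$
Sum this over the sets $F=\{e\in G:f_e\ge l\}$ for $l=1,\dots,2q$. Using $q\beta\le f_eu_e$, we obtain
$$\sum_{e\in G}f_e(x_{i_e}+x_{j_e})\ge\sum_{e\in G}f_eu_e(1-7\epsilon-4B_e)-O(sN\Lambda L).$$

**Averaging over rounds.** Sum over groups. Because $f$ respects the capacities, the recorded value of this round's plan satisfies
$$\sum_vc_vx_v\ge(1-7\epsilon)V(f)-4\sum_ef_eu_eB_e-O(sN\Lambda L^3).$$
Each weight doubles at most $L$ times. By Equation 5, the average of $\mathbb EB_e$ over the $R$ rounds is at most $L/R\le\epsilon$. The failure events cost $O(1)$ in expectation. The best plan is at least as good as the average plan, which proves the lemma. ∎

### Proof of Theorem 2

We may assume $m\ge(n+k)\Lambda$, since otherwise the bound is trivial. Chernoff bounds hold for sampling without replacement. They show that, with high probability,

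- every worker has $|\hat m_j-m_j|\le\epsilon\max\{m_j,\Lambda/2\}$, and
- every worker with $m_j\ge\Lambda/2$ arrives at least $\epsilon m_j/(4R)$ times in each round, and at least $(1-3\epsilon)m_j$ times after the last round.

Only vertices with capacity at least $\Lambda$ occur in probes or plans. By the first property, such a worker has $m_j\ge\Lambda/2$ and $c_j\le(1-4\epsilon)m_j$. By the second property and Lemma 4, she arrives often enough for all her trials and for the final plan.

For each task, reserve $c_i$ units of budget for the plan and $\lfloor\epsilon b_i\rfloor$ for trials. The latter suffices by Lemma 4, and at least $4\epsilon b_i$ units remain. If $m\le\sum_ib_i$, these spare units absorb the at most $2\epsilon m$ unneeded arrivals in steps 1 and 2. In step 3, the remaining budget is at least the number of remaining arrivals, so arrivals outside the plan can use budget outside the plan. If $m>\sum_ib_i$, unneeded arrivals are turned away.

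Thus DMA agrees with its ideal run and completes its plan, except with probability $O(m^{-2})$. By Equation 4, the plan's true value is at least its recorded value.

Finally, delete from $y$ all tasks and workers whose budget or arrival count is below $\Lambda$, and multiply the rest by $1-7\epsilon$. By the first property, the resulting assignment $f$ respects the capacities. It has $s^*_\epsilon(f)\le s$ and $V(f)\ge(1-7\epsilon)V(y)-(n+k)\Lambda$. Lemma 5 completes the proof. ∎

### Proof of Theorem 3

Let $\Delta=1/(2q)$, and arrange the tasks into $s$ ladders of $q$ rungs. A task $i$ on rung $l\in\{0,\dots,q-1\}$ has base skill $u^0_i=1/4+l\Delta$. Each worker independently draws a uniformly random special task. Her skill is $u_i^0+\Delta$ on that task and $u_i^0$ elsewhere. Benefits are Bernoulli. Every worker's skill is nondecreasing along each ladder, so $s_0(U)\le s$. Write $V_0=\sum_ib_iu_i^0$.

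Split the workers into groups of $n$. Within each group, match the workers to distinct tasks for all their visits, giving each task to a worker for whom it is special whenever one exists. Such a worker exists with probability $1-(1-1/n)^n>0.63$. Hence $\mathbb EV_{opt}\ge V_0+0.63\Delta m$.

To bound the algorithm, we use the change-of-measure argument of Auer et al. (2002). Fix a worker $j$ and the special tasks of all the others. Let $T_i\le r$ count her assignments to task $i$. Write $\mathbb E_i$ for expectation when $i$ is her special task, and $\mathbb E_0$ when she has none. All skills lie in $[1/4,3/4]$, so each observation of $j$ on $i$ contributes at most $16\Delta^2/3$ to the relative entropy between the two runs. Pinsker's inequality gives
$$\mathbb E_iT_i\le\mathbb E_0T_i+r\sqrt{8\Delta^2\,\mathbb E_0T_i/3}.$$
Average over $i$, using concavity, $n\ge4$, and $\Delta^2r/n\le1/100$. Her expected number of assignments to her special task is at most
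$$r/n+r\sqrt{8\Delta^2r/(3n)}\le0.42r.$$
The algorithm therefore earns at most $V_0+0.42\Delta m$ in expectation. Its average regret is at least $0.21\Delta m\ge m/(10q)$, so the bound holds for some matrix. ∎

### Proof of Theorem 4

The upper bound is Theorem 1. Together with the first lower bound, it implies the equivalence.

**General models.** Let $t\le s_\epsilon(\mathcal C)$ be a finite integer. We may assume $t\ge64$, since the claimed bound is otherwise negative. The model contains a $t\times t$ matrix whose diagonal is a specialist family with margin $\epsilon$. Rename its workers by a uniformly random permutation $\pi$. Use Bernoulli benefits, and set every budget and arrival count to $r=\lfloor\log_8t\rfloor-1$, so that $t\ge8^{r+1}$.

Fix the arrival order and the algorithm's coins, which are independent of $\pi$. The algorithm's actions are now determined by a feedback string in $\{0,1\}^{rt}$. Call $\pi$ *exposed* if some string causes at least $d=\lceil t/2\rceil$ workers to be given their own tasks at least once.

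For a given string, each worker tries at most $r$ tasks. An exposed permutation can be described by the string, the $d$ workers, their own tasks, and the rest of the permutation. The probability that $\pi$ is exposed is therefore at most
$$2^{rt}\,2^t\,r^d\,\frac{(t-d)!}{t!}\le\left(\frac{2r\,4^{r+1}}{t}\right)^d\le\left(\frac r{2^r}\right)^d\le\frac12.$$

The diagonal assignment gives every worker her best task. If $\pi$ is not exposed, at least half the workers never receive that task, and each of their arrivals loses more than $\epsilon$. The average regret is thus at least $\epsilon m/4$. These markets have $m/(n+k)=r/2$, so
$$r_{\mathcal C}(\epsilon/5)\ge r/2\ge\tfrac12\log_8t-1.$$
Taking the supremum over $t$ proves the bound.

**Skills in $\{0,1\}$.** Let $4\le t\le s_0(\mathcal C)$. The model contains the $t\times t$ identity matrix. Give each of $t$ workers an independent, uniformly random column of it, and set all budgets and arrival counts to $r=\lfloor t/4\rfloor$. As in the previous proof, $\mathbb EV_{opt}\ge0.63m$.

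Fix a worker, together with the arrival order, the coins, and the other workers' columns. Until she is given her own task, the run agrees with the one in which all her skills are zero. She tries at most $r$ tasks in that run, so she finds her task with probability at most $r/t\le1/4$. The algorithm earns at most $m/4$ in expectation, and its average regret exceeds $m/4$. Hence $r_{\mathcal C}(1/4)\ge r/2$, and taking the supremum over $t$ completes the proof. ∎
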